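# Truncated linear statistics over random subsets of eigenvalues: exact asymptotics and the universal crossover function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $NS$ be the sum of a function $f$ over $p$ eigenvalues drawn at random from a $\beta$-ensemble of size $N$, where $p/N$ has a limit in $(0,1)$. For partial sums of proper time delays, Grabsch, Majumdar and Texier found three phases for the leading exponential behaviour of the law of $S$. They left open the crossovers between these phases.

We treat every $\beta>0$, every smooth confining potential with $V''>0$, and every smooth $f$ with regular Fermi levels. We determine the distribution of $S$, on windows of width $N^{-3/2}$, up to a factor $1+o(1)$. The result is uniform over the entropic phase and across both of its boundaries, out to distance $O(N^{-2/3})$. Both crossovers are governed by one universal algebraic function.

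For time delays these formulas hold for the density itself. In that model we also obtain the logarithmic asymptotics of the moderate deviations beyond the boundaries, the onset of condensation, and the prefactor in the condensed phase when its optimum is unique and nondegenerate. The condensed phase contains a further first order transition when $\beta$ is below a threshold $\beta_c\in(0,1)$.

## 1 Introduction

Let $x_1,\dots,x_N$ lie in an open interval $J$, with joint density proportional to
$$\prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-\alpha V(x_i)},\qquad \alpha=\frac{\beta N}2. \tag{1.1}$$
No ordering is imposed, so the truncated linear statistic
$$S=\frac1N\sum_{i=1}^p f(x_i),\qquad \kappa=\frac pN,$$
involves a uniformly random subset of the spectrum. For $V=x-\ln x$ and $f=1/x$, it is a sum of $p$ proper time delays of a chaotic quantum dot [1,2]. We call this the *time delay model* and write $P(s)$ for the density of $S$.

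Grabsch, Majumdar and Texier [1] computed the leading order of $\ln P(s)$ by Coulomb gas arguments and a mapping to free fermions. They found three phases.

- For $s<s_0$ (Phase I) the gas is deformed, at a cost of order $N^2$.
- For $s_0<s<s_1$ (Phase II) only the subset changes, at an entropic cost $N\Phi_0(s)$.
- For $s>s_1$ (Phase III) one eigenvalue moves close to the origin, as it does for $\kappa=1$ [3].

They predicted a crossover function $\Psi$ on the scale $s-s_0\sim N^{-2/3}$, gave its two limiting behaviours, and asked what it is and whether it is universal. At $s_1$ they could not match the two sides, and they doubted that a universal function exists there.

Related work concerns sums over the largest eigenvalues [4,5], typical fluctuations of partial sums [6,7], and thinned ensembles [8,9]. To our knowledge the two crossover problems have remained open. We solve both, and we replace the logarithmic equivalents of Phases II and III by proved asymptotic formulas.

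### 1.1 Main results

Throughout, $\beta>0$ is fixed and $\kappa=p/N\to\kappa_\infty\in(0,1)$. Quantities depending on $\kappa$ are evaluated at $p/N$. We make two assumptions.

**(V)** $V$ is smooth, $V''>0$, and $V\to+\infty$ at both ends of $J$.

The equilibrium density is then $\rho(x)=r(x)\sqrt{(x-x_-)(x_+-x)}$, with $r$ smooth and positive on $[x_-,x_+]\subset J$. We write $\langle g\rangle=\int g\rho$.

**(F)** $f$ is smooth on $J$. At $\kappa=\kappa_\infty$ there are Fermi levels $\varepsilon_0,\varepsilon_1$ with $\int_{f<\varepsilon_0}\rho=\int_{f>\varepsilon_1}\rho=\kappa$. Every solution of $f=\varepsilon_j$ in $[x_-,x_+]$ is interior and has $f'\ne0$.

Condition (F) persists for nearby $\kappa$. It holds whenever $f'$ has no zero on $[x_-,x_+]$, and it also allows non-monotonic $f$. The phase boundaries are
$$s_0=\int_{f<\varepsilon_0}f\rho,\qquad s_1=\int_{f>\varepsilon_1}f\rho.$$

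Put $x=\frac{x_++x_-}2+\frac{x_+-x_-}2\cos\theta$ and expand a function as $g=g_0+\sum_{k\ge1}g_k\cos k\theta$. Define $\psi=\psi_g$ by
$$\psi\rho=\frac1{\pi\beta}\sum_{k\ge1}g_k\sin k\theta. \tag{1.2}$$
With $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, set
$$m(g)=\Big(1-\frac\beta2\Big)\langle\psi'\rangle,\qquad \mathcal V(g,h)=\frac1{2\beta}\sum_{k\ge1}k\,g_kh_k,$$
$$\mathcal W(g)=\frac12\langle g''\psi^2\rangle-\frac\beta{12}\langle V'''\psi^3\rangle+\frac\beta6\iint\psi[x,y]^3\rho(x)\rho(y)\,dx\,dy,$$
$$\mathcal F_N(g)=N\langle g\rangle+m(g)+\tfrac12\mathcal V(g,g)+\mathcal W(g)/N.$$

The fermions enter through $g_{\nu,t}=\ln(1+e^{\nu-tf})$ and the Fermi factor $F=\partial_\nu g_{\nu,t}$. Let $\nu_0(t)$ solve $\langle F\rangle=\kappa$, and put
$$\mathcal A_s(\nu,t)=\mathcal F_N(g_{\nu,t})-\nu p+tNs.$$
For general $f$ the law of $S$ can have atoms. We therefore fix any bounded interval $I$ of positive length and use the averaged density
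$$\bar P(s)=\frac{\mathbb P(S\in s+N^{-3/2}I)}{N^{-3/2}|I|}.$$

**Theorem 1 (exact asymptotics).** *Assume (V) and (F), and fix $M>0$. There is $M'$ such that, for large $N$ and all*
$$s_0-MN^{-2/3}\le s\le s_1+MN^{-2/3},$$
*the function $\mathcal A_s$ has exactly one critical point with $|t|\le M'N^{1/3}$ and $|\nu-\nu_0(t)|\le1$. With $\mathcal A_s$ and its Hessian $\mathcal A_s''$ evaluated there, uniformly in $s$,*
$$\boxed{\ \binom Np\bar P(s)=(1+o(1))\,\frac{N\,e^{\mathcal A_s}}{2\pi\sqrt{\det\mathcal A_s''}}\ }\tag{1.3}$$
*In the time delay model, $\bar P$ can be replaced by $P$, here and in Theorem 2.*

For $s_0<s<s_1$, let $(\nu,t)$ solve the free fermion equations $\langle F\rangle=\kappa$ and $\langle fF\rangle=s$. Put $g=g_{\nu,t}$ and
$$\Phi_0(s)=-\kappa\ln\kappa-(1-\kappa)\ln(1-\kappa)-\langle g\rangle+\nu\kappa-ts,\qquad \Sigma=\Big\langle F(1-F)\begin{pmatrix}1&f\\ f&f^2\end{pmatrix}\Big\rangle.$$
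This $\Phi_0$ is the rate function of [1]. It is analytic on $(s_0,s_1)$ and continuous on $[s_0,s_1]$, with $\Phi_0'=-t$ and $\Phi_0''=\Sigma_{11}/\det\Sigma$.

At the boundaries we use $h_0=(\varepsilon_0-f)_+$, $h_1=(f-\varepsilon_1)_+$ and the positive constants
$$\sigma_j^2=\mathcal V(h_j,h_j),\qquad A_j=\frac{\pi^2}6\sum_{x\in(x_-,x_+):\,f(x)=\varepsilon_j}\frac{\rho(x)}{|f'(x)|}.$$

**Theorem 2 (Phase II and its two crossovers).** *Assume (V) and (F).*

*(a) Uniformly for $s\in(s_0,s_1)$ bounded away from the endpoints,*
$$\bar P(s)=(1+o(1))\sqrt{\frac{N\kappa(1-\kappa)}{2\pi\det\Sigma}}\ e^{-N\Phi_0(s)+m(g)+\mathcal V(g,g)/2}. \tag{1.4}$$

*(b) Let $j\in\{0,1\}$ and $s=s_j+(-1)^j\big(zN^{-2/3}-m(h_j)/N\big)$. Uniformly for bounded $z$,*
$$\ln\Big[\binom Np\bar P(s)\Big]=-N^{2/3}\Psi_j(z)+O(\ln N),$$
$$\boxed{\ \Psi_j(z)=-(A_j\sigma_j)^{2/3}\,\mathcal G\Big(\frac z{(A_j\sigma_j^4)^{1/3}}\Big),\qquad \mathcal G(\zeta)=\min_{u>0}\Big(\zeta u+\frac1u+\frac{u^2}2\Big)\ }\tag{1.5}$$

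Explicitly, $\mathcal G=2/u-u^2/2$, where $u$ is the positive root of $u^3+\zeta u^2=1$. This function is the same for all $V$, $f$, $\beta$ and $\kappa$, and for both boundaries. We have $\Psi_j\sim-2\sqrt{A_jz}$ as $z\to+\infty$ and $\Psi_j\sim z^2/2\sigma_j^2$ as $z\to-\infty$. These are the square root and quadratic behaviours predicted in [1] at $s_0$.

**Theorem 3 (beyond the crossovers).** *In the time delay model, let $N^{-2/3}\ll\delta\ll1$. Then*
$$\ln\Big[\binom Np\mathbb P(S\le s_0-\delta)\Big]=-(1+o(1))\frac{N^2\delta^2}{2\sigma_0^2},$$
$$\ln\Big[\binom Np\mathbb P(S\ge s_1+\delta)\Big]=-(1+o(1))\min\Big\{\frac{N^2\delta^2}{2\sigma_1^2},\ \frac{\beta N}2\ln(N\delta)\Big\}.$$

The two terms in the minimum exchange dominance at $\delta\simeq\sigma_1\sqrt{\beta\ln N/(2N)}$. A Gaussian regime therefore separates Phase II from Phase III. This explains why the two could not be matched directly.

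For Phase III, put $q(x)=\frac\beta2(3\ln x-x)$ and
$$G_s(u)=\frac\beta2\ln(s-u)+\Phi_0(u)\quad(s_0\le u\le s_1),\qquad K_N=\frac{\alpha^{\alpha+1}\,\Gamma(2\alpha+1)\,\Gamma(1+\beta/2)}{\Gamma(\alpha+1)^2\,\Gamma(\alpha+1+\beta/2)}.$$

**Theorem 4 (Phase III).** *Consider the time delay model. In (a) and (b), fix $s>s_1(\kappa_\infty)$.*

*(a) We have $\ln P(s)=-\alpha\ln\big(N/(4e)\big)-N\min G_s+o(N)$.*

*(b) Suppose that at $\kappa_\infty$ the function $G_s$ has a single minimiser, with $G_s''>0$ there. Let $\tilde s$ be the minimiser at $\kappa$, and evaluate $\nu,t,g,\Sigma$ at $\tilde s$. Then*
$$P(s)=(1+o(1))\frac{K_NN^{-\alpha}}{(s-\tilde s)^2}\sqrt{\frac{\kappa(1-\kappa)}{G_s''(\tilde s)\det\Sigma}}\ e^{-NG_s(\tilde s)+3t+\nu-\langle g\rangle+m(g)+\mathcal V(g,\,q+g/2)}.$$

*(c) For fixed $\kappa$, let $\beta_c=2\sup_{\kappa<u<s_1}\Phi_0'(u)^2/\Phi_0''(u)$. Then $0<\beta_c<1$. If $\beta>\beta_c$, the minimiser is unique, nondegenerate and analytic in $s>s_1$. If $\beta<\beta_c$, then $s\mapsto\min G_s$ has at least one corner in $(s_1,\infty)$.*

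Part (a) proves the formula of [1]. Part (c) confirms the smooth picture given there for $\beta=1,2,4$, and shows that it fails for small $\beta$.

### 1.2 Plan

Section 2 evaluates Laplace transforms of linear statistics that have amplitude up to $N^{1/3}$ and vary on scales down to $N^{-1/3}$. Section 3 proves Theorems 1 and 2. Sections 4 and 5 prove Theorems 3 and 4. The Appendix passes from $\bar P$ to $P$.

Several ingredients are borrowed. The occupation numbers and the fermionic picture come from [1], and the condensation mechanism from [3]. The change of variables belongs to the method of [10,11,12], used at mesoscopic scales in [13]. The double saddle point is classical for sampling from a fixed population [14,15]. The local limit argument follows Stone [16], and the integration by parts in Section 4 is close to [17].

## 2 Coulomb gas in a large and rapidly varying field

### 2.1 Known estimates and localisation

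Let $\gamma_i$ be the $i/N$ quantile of $\rho$, and let $w_i=N^{-2/3+1/100}\min(i,N+1-i)^{-1/3}$. We use three published results.

**(K1)** The empirical measure leaves any fixed weak neighbourhood of $\rho$ with probability at most $e^{-cN^2}$ [18, Theorem 1.2].

**(K2)** The extreme eigenvalues satisfy a large deviation principle at speed $N$. Outside the support the rate is $\frac\beta2\big(V(x)-2\int\ln|x-y|\rho(y)dy-\text{const}\big)$, normalised to vanish at $x_\pm$ [18, Theorem 4.1]. Under (V) it is positive off the support and tends to infinity at the ends of $J$.

**(K3)** If $J=\mathbb R$ and $\inf V''>0$, the ordered eigenvalues satisfy $|x_i-\gamma_i|\le w_i$ for all $i$, with probability at least $1-e^{-N^c}$ [19, Theorem 2.4].

We also use three standard facts about a log-concave density $e^{-H}$ on a convex set [20,21].

- Its marginals are log-concave (Prékopa).
- $\operatorname{Var}Y\le\mathbb E[\nabla Y\cdot(H'')^{-1}\nabla Y]$ (Brascamp–Lieb).
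- If $H''\ge\lambda$, a 1-Lipschitz function exceeds its median by $u$ with probability at most $2e^{-c\lambda u^2}$.

Given $R$, choose a compact interval $K\subset J$ at whose endpoints the rate in (K2) exceeds $R$. Modify $V$ outside $K$ into a uniformly convex potential on $\mathbb R$, and modify $f$ into a compactly supported function. The equilibrium density is unchanged, because the effective potential is convex off the support.

The two ensembles agree when conditioned on $K^N$, so they are $O(e^{-RN})$ apart in total variation. In particular, (K3) holds under (V) alone. Until the end of Section 3 we work in the modified model, with $R=1$.

### 2.2 Linear response

Let $E$ be a small closed neighbourhood of $\{x_-,x_+\}$ on which $f\ne\varepsilon_0,\varepsilon_1$. Put
$$\|g\|_k=\|g\|_{H^k(x_-,x_+)}+\|g\|_{C^4(E)},\qquad \Xi\psi(x)=-\tfrac12V'(x)\psi(x)+\int\psi[x,y]\rho(y)\,dy.$$

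**Lemma 5.** *The function $\psi=\psi_g$ has an extension, supported in a fixed compact set, with $\|\psi\|_{H^k}\le C\|g\|_k$ for $0\le k\le3$. Near $x_\pm$ its $C^3$ norm is at most $C\|g\|_0$. For smooth $g$,*
$$g+\beta\,\Xi\psi\ \text{ is constant on }[x_-,x_+], \tag{2.1}$$
$$\mathcal V(g,g)=\langle g'\psi\rangle=\frac\beta2\langle V''\psi^2\rangle+\frac\beta2\iint\psi[x,y]^2\rho(x)\rho(y)\,dx\,dy. \tag{2.2}$$
*The linear, bilinear and cubic forms $m,\mathcal V,\mathcal W$ are bounded for $\|\cdot\|_1$. Moreover $|m(g)|\le C\|g\|_0$.*

*Proof.* By (1.2), $\pi\beta\psi\rho$ is the conjugate function of $g$ in the variable $\theta$. Conjugation is bounded on each $H^k$, which gives the estimates away from $x_\pm$. Near $x_\pm$ they follow from the equivalent formula
$$\psi(x)=\frac1{\pi^2\beta\,r(x)}\int_{x_-}^{x_+}\frac{g[x,y]\,dy}{\sqrt{(y-x_-)(x_+-y)}}.$$
Extend $\psi$ by its cubic Taylor polynomials at $x_\pm$, multiplied by a cutoff.

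On the support, $V'(x)/2=\mathrm{pv}\!\int\rho(y)(x-y)^{-1}dy$. Hence $\Xi\psi=-\mathrm{pv}\!\int\psi(y)\rho(y)(x-y)^{-1}dy$ there. This principal value integral sends $\sin k\theta$ to $\pi\cos k\theta$, which proves (2.1).

The first equality in (2.2) is Parseval's identity. For the second, differentiate (2.1):
$$g'(x)=\frac\beta2V''(x)\psi(x)+\beta\,\mathrm{pv}\!\int\frac{\psi(x)-\psi(y)}{(x-y)^2}\rho(y)\,dy.$$
Then integrate against $\psi\rho$ and symmetrise.

Since $\psi[x,y]$ is an average of $\psi'$, Minkowski's inequality gives, for every $u$,
$$\int\big|(\partial_x^i\partial_y^j\psi[\cdot,\cdot])(x,x+u)\big|^2dx\le\|\psi^{(i+j+1)}\|_{L^2}^2. \tag{2.3}$$
Together with $|\psi[x,y]|\le\|\psi'\|_{L^2}|x-y|^{-1/2}$, this bounds the double integral in $\mathcal W$. The other bounds follow from $\langle g''\psi^2\rangle=-\int g'(\psi^2\rho)'$ and $\langle\psi'\rangle=-\int\psi\rho'$. ∎

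### 2.3 The Laplace transform

Let $\Delta(x)=\#\{i:x_i\le x\}-N\int_{-\infty}^x\rho$.

**Proposition 6.** *Let $1\le T\le CN^{1/3}$. Let $g$ be smooth, with $|g|\le CT$ and $|g''|\le CT^2$ on $\mathbb R$, and*
$$\|g\|_1\le CT,\qquad\|g\|_2\le CT^{3/2},\qquad\|g\|_3\le CT^{5/2}.$$
*Then, uniformly in $g$,*
$$\ln\mathbb E\,e^{\sum g(x_i)}=\mathcal F_N(g)+o(1).$$
*Let $\mathbb Q$ be the law reweighted by $e^{\sum g(x_i)}$. With $\mathbb Q$-probability at least $1-e^{-N^c}$, the ordered eigenvalues satisfy $|x_i-\gamma_i|\le2w_i+C'T/N$ for all $i$, and hence $\sup|\Delta|\le C'N^{1/3}$.*

*Proof.* **Step 1: change of variables.** Let $\psi=\psi_g$. Lemma 5 and interpolation give $\|\psi\|_\infty\le CT$ and $\|\psi'\|_\infty\le CT^{5/4}=o(N)$. Thus $\phi(x)=x+\psi(x)/N$ is a diffeomorphism with $\phi'=1+o(1)$.

Put $Z=\mathbb Ee^{\sum g(x_i)}$. For a set $B$ of ordered configurations,
$$Z\,\mathbb Q(\phi(B))=\mathbb E[e^W;B],\qquad W=\sum_iU(x_i)+\frac\beta2\sum_{i,j}\ell(x_i,x_j), \tag{2.4}$$
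where
$$U=g\circ\phi-\alpha(V\circ\phi-V)+(1-\tfrac\beta2)\ln\phi',\qquad \ell(x,y)=\ln\big(1+\psi[x,y]/N\big).$$

**Step 2: $W$ is nearly constant on rigid configurations.** Suppose $|x_i-\gamma_i|\le8w_i$ for all $i$. Then $|\Delta|\le N^{1/50}$, and $\Delta$ vanishes outside $J_N=[x_--N^{-1/2},x_++N^{-1/2}]$. Writing $\sum\delta_{x_i}=N\rho+d\Delta$ gives
$$W=W_0+\int(g+\beta\Xi\psi+\mathcal R)\,d\Delta+\frac\beta2\iint\ell\,d\Delta\,d\Delta.$$
Here $W_0=N\langle U\rangle+\frac\beta2N^2\iint\ell\rho\rho$, and
$$\mathcal R=(g\circ\phi-g)-\alpha\Big(V\circ\phi-V-\frac{V'\psi}N\Big)+(1-\tfrac\beta2)\ln\phi'+\beta N\int\Big(\ell(\cdot,y)-\frac{\psi[\cdot,y]}N\Big)\rho(y)\,dy.$$

By Taylor's formula, Cauchy–Schwarz and (2.3), the derivatives of these four terms have $L^1(J_N)$ norms of order at most
$$T^{5/2}/N,\qquad T^2/N,\qquad T^{3/2}/N,\qquad T^{5/2}/N.$$
The derivative of $g+\beta\Xi\psi$ vanishes on $[x_-,x_+]$ and is $O(T)$ on the rest of $J_N$. Its $L^1(J_N)$ norm is therefore $O(TN^{-1/2})$. By (2.3) again,
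$$\|\partial_x\partial_y\ell\|_{L^1(J_N^2)}\le C(T^{5/2}/N+T^3/N^2).$$
All these quantities are $O(N^{-1/6})$. Integration by parts yields $W-W_0=O(N^{1/25-1/6})$.

Next expand $W_0$ to third order in $\psi/N$. The remainders from $g$, $V$ and $\ell$ are $O(T^{11/2}/N^2)$, $O(T^4/N^2)$ and $O(T^{9/2}/N^2)$. The Jacobian contributes $m(g)+O(T^2/N)$. All these errors tend to zero.

The terms $-\alpha\langle V'\psi\rangle$ and $\alpha\iint\psi[x,y]\rho\rho$ cancel by the equilibrium equation. The quadratic terms add up to $\mathcal V(g,g)/2$ by (2.2). The cubic terms are $\mathcal W(g)/N$. Hence $W=\mathcal F_N(g)+o(1)$ on these configurations.

**Step 3: the other configurations are negligible.** The tilt is too large for (K3) to control them directly, so we use log-concavity. Let
$$B_r=\{x_1<\dots<x_N:\ |x_i-\phi(\gamma_i)|\le rw_i\text{ for all }i\}.$$
Step 2 applies on $\phi^{-1}(B_4)$, and $\phi^{-1}(B_2)$ contains the event in (K3). So (2.4) gives
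$$Z\,\mathbb Q(B_2)=e^{\mathcal F_N(g)+o(1)},\qquad \mathbb Q(B_4)\le(1+Ce^{-N^c})\,\mathbb Q(B_2).$$

Since $T^2=o(N)$, the function $\alpha V-g$ is convex. Thus $\mathbb Q$ is log-concave on ordered configurations. The set $\{(x,r):x\in B_r\}$ is convex, so $r\mapsto\ln\mathbb Q(B_r)$ is concave by Prékopa's theorem. Consequently
$$\ln\mathbb Q(B_{N^4})-\ln\mathbb Q(B_2)\le CN^4e^{-N^c}.$$

Outside $B_{N^4}$ some $|x_i|$ exceeds $N^2$. By Gaussian concentration this has $\mathbb P$-probability at most $2e^{-cN^5}$, while $d\mathbb Q/d\mathbb P\le e^{CNT}$. After decreasing $c$, we obtain $\mathbb Q(B_2)\ge1-e^{-N^c}$. Both assertions follow. ∎

## 3 Phase II and its boundaries: fermions on fluctuating levels

By exchangeability, for every Borel set $B$,
$$\binom Np\,\mathbb P(NS\in B)=\sum_{n\in\{0,1\}^N,\ \sum n_i=p}\mathbb P\Big(\sum_i n_if(x_i)\in B\Big). \tag{3.1}$$
On the right the eigenvalues may be taken in increasing order.

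### 3.1 Convexity of the action

Replacing $f$ by $-f$ reverses the sign of $t$ and exchanges the two boundaries. It therefore suffices to work near points with $t\ge0$. Put
$$\xi=f-\varepsilon_0,\qquad a=\nu-t\varepsilon_0,\qquad T=1+t\le CN^{1/3},\qquad v=\sqrt{N/T}.$$
Then $g=g_{\nu,t}=\ln(1+e^{a-t\xi})$. The change $(\nu,t)\mapsto(a,t)$ preserves Hessian determinants.

By (F), the law of $\xi$ under $\rho$ has a smooth density near $0$, with value $6A_0/\pi^2$ at $0$. At $a=0$ this gives $\langle F\rangle-\kappa=O(T^{-2})$. For bounded $a$ it gives $\partial_a\langle F\rangle\asymp1/T$. Hence $\nu_0(t)-t\varepsilon_0=O(1/T)$, and only bounded values of $a$ are relevant.

All derivatives of $\ln(1+e^u)$ of order at least two are $O(e^{-|u|})$. Also $\int_{x_-}^{x_+}e^{-cT|\xi|}dx=O(1/T)$. It follows that $g$ satisfies the hypotheses of Proposition 6. The same estimates give $\|T\partial_tg\|_1\le CT$, and
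$$\|T^j\partial_a^i\partial_t^jg\|_1\le CT^{1/2}\qquad\text{for }1\le i+j\le3,\ (i,j)\ne(0,1). \tag{3.2}$$

Use the coordinates $(a,t/T)$, with $T$ frozen at the point considered. The Hessian of $N\langle g\rangle$ is
$$N\Big\langle F(1-F)\begin{pmatrix}1&-T\xi\\-T\xi&T^2\xi^2\end{pmatrix}\Big\rangle,$$
and both of its eigenvalues are of order $v^2$.

By Lemma 5 and (3.2), the rest of $\mathcal F_N$ adds two contributions to the Hessian. One is the nonnegative diagonal entry $T^2\mathcal V(\partial_tg,\partial_tg)=O(T^2)=O(v^2)$. The other is a matrix of size $O(T^{3/2})=o(v^2)$. Third derivatives are estimated in the same way. Thus, in these coordinates,
$$cv^2\le\operatorname{Hess}\mathcal A_s\le Cv^2,\qquad|\partial^3\mathcal A_s|\le Cv^2. \tag{3.3}$$

Likewise $\partial_a(\mathcal F_N-N\langle g\rangle)=O(T^{3/2})=o(v^2)$. So $\partial_\nu\mathcal A_s$ has exactly one zero in $|\nu-\nu_0(t)|\le1$, and this zero is interior. By (3.3), the function
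$$\Lambda(t)=\min_{|\nu-\nu_0(t)|\le1}\big[\mathcal F_N(g_{\nu,t})-\nu p\big]$$
is smooth and strictly convex. Critical points of $\mathcal A_s$ correspond to solutions of $\Lambda'(t)=-Ns$.

### 3.2 Low temperature expansion

Let $t=\tau N^{1/3}$, with $\tau$ in a compact subset of $(0,\infty)$. At $a=0$ we have $g=th_0+b$, where $b=\ln(1+e^{-t|\xi|})$. Since $\int_{\mathbb R}\ln(1+e^{-|u|})du=\pi^2/6$ and the integrand is even,
$$N\langle b\rangle=NA_0/t+O(N/t^3)=NA_0/t+O(1).$$
Integration by parts in $\theta$ bounds the cosine coefficients:
$$|(h_0)_k|\le Ck^{-2},\qquad|b_k|\le C\min(t^{-1},tk^{-2}),\qquad|F_k|\le Ck^{-1}.$$
Hence $\mathcal V(g,g)=\sigma_0^2t^2+O(\ln t)$ and $\mathcal V(g,F)=O(t)$. Lemma 5 gives $m(b)=O(1)$ and $\mathcal W(g)/N=O(1)$.

These bounds also give $\partial_a\mathcal A_s=O(N/t^2+t)=O(t)$ at $a=0$. By (3.3), minimising over $a$ lowers the value by only $O(t^2/v^2)=O(1)$. Using $\langle h_0\rangle=\kappa\varepsilon_0-s_0$, we obtain
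$$\Lambda(t)=-tNs_0+t\,m(h_0)+\frac{NA_0}t+\frac{\sigma_0^2t^2}2+O(\ln N).$$
For $s=s_0-m(h_0)/N+zN^{-2/3}$, this reads
$$\Lambda(t)+tNs=N^{2/3}\Big(z\tau+\frac{A_0}\tau+\frac{\sigma_0^2\tau^2}2\Big)+O(\ln N). \tag{3.4}$$

The bracket tends to $+\infty$ as $\tau\to0$ and as $\tau\to\infty$. For bounded $z$, the convex function on the left therefore has a critical point, with $\tau$ in a fixed compact set. The substitution $\tau=(A_0/\sigma_0^2)^{1/3}u$ shows that the critical value is
$$\mathcal A_s=-N^{2/3}\Psi_0(z)+O(\ln N). \tag{3.5}$$

The same holds at $s_1$. Since $\Lambda'$ is continuous and increasing, every intermediate $s$ also has a unique critical point. This proves the first assertion of Theorem 1.

The critical value is a minimum of affine functions of $s$, so it is concave in $s$. By (3.5) it is at least $-CN^{2/3}$ throughout the range.

### 3.3 Local limit theorem

Fix the critical point. Reweight the pairs $(x,n)$, with $n\in\{0,1\}^N$ unrestricted, by $e^{\sum n_i(a-t\xi(x_i))}$. Call the resulting law $\mathbb Q$. Its $x$-marginal is the law in Proposition 6. Given $x$, the $n_i$ are independent Bernoulli variables with means $F(x_i)$. Set
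$$X=\sum n_i-p,\qquad Y=\sum n_i\xi(x_i)-N(s-\kappa\varepsilon_0).$$
By (3.1), Proposition 6 and $tN^{-1/2}\to0$,
$$\binom Np\mathbb P(S\in s+N^{-3/2}I)=e^{\mathcal A_s+o(1)}\,\mathbb Q(X=0,\ Y\in N^{-1/2}I). \tag{3.6}$$

Apply Proposition 6 at the shifted point $(a+\lambda_1/v,\ t-\lambda_2T/v)$. Taylor's formula and (3.3) give
$$\ln\mathbb E_{\mathbb Q}\,e^{(\lambda_1X+\lambda_2TY)/v}=\tfrac12\lambda\cdot H\lambda+o(1).$$
Here $H$ stays in a compact set of positive definite matrices, and $\det H=T^2v^{-4}\det\mathcal A_s''$. Along any sequence for which $H$ converges, $(X/v,TY/v)$ is therefore asymptotically Gaussian.

We next bound $\varphi(\vartheta,u)=\mathbb E_{\mathbb Q}e^{i\vartheta X+iuY}$ for $|\vartheta|\le\pi$ and $|u|\le C\sqrt N$. Given $x$, the conditional characteristic function has modulus at most
$$\exp\Big\{-\sum_iF(x_i)(1-F(x_i))\big[1-\cos(\vartheta+u\xi(x_i))\big]\Big\}.$$
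Choose an interval $D$ around a zero of $\xi$ that is mapped diffeomorphically onto $[-c_0/T,c_0/T]$, with $c_0$ small. On $D$ we have $F(1-F)\ge c$. Put $\omega=c_0u/T$. Then
$$N\int_D[1-\cos(\vartheta+u\xi)]\rho\ \ge\ cv^2\Big(1-\cos\vartheta\,\frac{\sin\omega}\omega\Big)\ \ge\ c'v^2\min(1,\vartheta^2+\omega^2).$$

The integrand, extended by zero outside $D$, has total variation at most $C(1+|\omega|)\min(1,\vartheta^2+\omega^2)$. By Proposition 6 we may assume $\sup|\Delta|\le CN^{1/3}$. Since $N^{1/3}(1+\sqrt N/T)=o(v^2)$, the sum over $x_i\in D$ obeys the same lower bound with a smaller constant. Therefore
$$|\varphi(\vartheta,u)|\le e^{-cv^2\min(1,\ \vartheta^2+u^2/T^2)}+e^{-N^c}. \tag{3.7}$$

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion gives
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{X=0}\,\chi(\sqrt NY)\big]=\frac{N^{-1/2}}{4\pi^2}\int_{-\pi}^\pi d\vartheta\int du\ \hat\chi(u/\sqrt N)\,\varphi(\vartheta,u).$$
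Rescale $\vartheta$ by $1/v$ and $u$ by $T/v$, noting that $T/v=O(1)$. The Gaussian limit handles bounded rescaled frequencies, and (3.7) makes the others negligible. The expression equals
$$N^{-1/2}\,\frac{\int\chi+o(1)}{2\pi\sqrt{\det\mathcal A_s''}}.$$

The indicator of $I$ has majorants and minorants of this type whose integrals are arbitrarily close to $|I|$, for instance the Beurling–Selberg functions. With (3.6) this proves (1.3). The argument applies along arbitrary sequences of $s$, so the result is uniform.

The probabilities obtained are at least $2^{-N}e^{-CN^{2/3}}$, so the localisation error $O(e^{-N})$ is negligible. The Appendix gives the statement for $P$. This proves Theorem 1. ∎

### 3.4 Proof of Theorem 2

By (3.3), the logarithm of the prefactor in (1.3) is $O(\ln N)$. Part (b) then follows from (3.5).

In part (a) the free fermion parameters are bounded, so $\mathcal F_N-N\langle g\rangle$ has bounded derivatives. The critical point is within $O(1/N)$ of the free fermion point. Hence
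$$\mathcal A_s=N\big(\langle g\rangle-\nu\kappa+ts\big)+m(g)+\tfrac12\mathcal V(g,g)+O(1/N),$$
and $\det\mathcal A_s''\sim N^2\det\Sigma$. Stirling's formula for $\binom Np$ gives (1.4). ∎

## 4 Beyond the boundaries: Gaussian regimes and onset of condensation

From now on we work in the time delay model. Here $x_\pm=3\pm2\sqrt2$ and $\langle1/x\rangle=1$.

### 4.1 Eigenvalues outside the bulk

Let $\mathcal N$ be the number of eigenvalues outside $[x_-/2,2x_+]$. In the ordered variables $\sqrt{x_i}$, the density has the form $e^{-H}$ with $H''\ge2\alpha$. By (K2), the Euclidean distance to the box $[\sqrt{2x_-/3},\sqrt{3x_+/2}\,]^N$ has median zero. Gaussian concentration gives
$$\mathbb P(\mathcal N\ge k)\le2e^{-cNk}. \tag{4.1}$$

Let $\mathbb P'$ be the law of $N-1$ points with weight $\prod|x_i-x_j|^\beta\prod x_j^{\alpha+\beta}e^{-\alpha x_j}$. Single out one unordered eigenvalue $y$. The Laguerre–Selberg integral shows that the law (1.1) is exactly
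$$K_N\,y^\alpha e^{-\alpha y}\prod_j|1-y/x_j|^\beta\,dy\,d\mathbb P'. \tag{4.2}$$
By Stirling's formula, $K_N=(4e)^\alpha N^{O(1)}$.

When $y$ is the smallest eigenvalue, the product in (4.2) is at most one. For $\eta\le1$ and any symmetric event $B$ we thus have
$$\mathbb P(x_{\min}\le\eta,\ \text{the other eigenvalues satisfy }B)\le(C\eta)^\alpha\,\mathbb P'(B). \tag{4.3}$$
The law $\mathbb P'$ is the time delay ensemble $\mathbb P_{N-1}$ of size $N-1$, reweighted by $e^{\sum q(x_j)}$. Since $q$ is bounded above, and bounded near the support, $\mathbb P'\le e^{CN}\mathbb P_{N-1}$.

Finally, fix $\tilde f\in C_c^\infty(0,\infty)$ with $0\le\tilde f\le f$ and $\tilde f=f$ on $[x_-/2,2x_+]$. The corresponding statistic $\tilde S$ satisfies
$$0\le N(S-\tilde S)\le\mathcal N/x_{\min}. \tag{4.4}$$

### 4.2 Fluctuations at fixed occupation numbers

Order the eigenvalues increasingly and put $L_n=\sum n_i\tilde f(x_i)$. Let $n^*$ occupy the first $p$ sites. Let $d(n)$ be the number of sites where $n$ and $n^*$ differ.

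**Lemma 7.** *Let $t_N=o(N)$. Uniformly in $n$ and in $|t|\le t_N$, the variance of $L_n$ under the law reweighted by $e^{tL_n}$ is*
$$\sigma_1^2+O\big(\sqrt{d(n)/N}\big)+o(1).$$

*Proof.* Write the reweighted density as $e^{-H}$. All expectations in this proof refer to it. For large $N$ we have $H''\ge\operatorname{diag}(\alpha/2x_i^2)$, so
$$\operatorname{Var}Y\le\frac CN\,\mathbb E\sum_ix_i^2(\partial_iY)^2. \tag{4.5}$$
The reweighting changes probabilities by a factor $e^{o(N^2)}$. By (K1), the empirical measure still converges to $\rho$, uniformly in $n$ and $t$.

Take a smooth function $\chi$ and let $\psi=\psi_\chi$, extended with compact support in $(0,\infty)$. Define $X=N^{-1}\sum_i\big(\psi(x_i)\partial_iH-\psi'(x_i)\big)$. Explicitly,
$$X=\frac\beta2\sum_i(V'\psi)(x_i)-\frac\beta{2N}\sum_{i,j}\psi[x_i,x_j]-\frac{1-\beta/2}N\sum_i\psi'(x_i)-\frac tN\sum_in_i(\psi\tilde f')(x_i).$$
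The density vanishes at collisions. Integration by parts therefore gives $\mathbb EX=0$ and $\mathbb EX^2=N^{-1}\mathbb E\sum_i\psi(x_i)\partial_iX$.

The quantities $x_i\partial_iX$ are uniformly bounded. Up to $o(1)$ they equal $-\beta x_i(\Xi\psi)'(x_i)$, with $\rho$ replaced by the empirical measure in $\Xi$. By (2.1) and (2.2), $\operatorname{Var}X\to\langle\psi\chi'\rangle=\mathcal V(\chi,\chi)$.

The eigenvalue $x_p$ converges to the Fermi point. Hence (4.5) gives
$$\operatorname{Var}(L_n-X)\le C\int_{x_-}^{x_+}(h_1'-\chi')^2dx+C\,\frac{d(n)}N+o(1).$$
Apply the triangle inequality to standard deviations, and let $\chi\to h_1$ in $H^1(x_-,x_+)$. ∎

### 4.3 Proof of Theorem 3

We first show that
$$\ln\Big[\binom Np\mathbb P(\tilde S\ge s_1+\delta)\Big]=-(1+o(1))\frac{N^2\delta^2}{2\sigma_1^2}. \tag{4.6}$$
By (K3), $\mathbb EL_n=\sum n_if(\gamma_i)+O(N^{1/100})$. In particular $\mathbb EL_{n^*}=Ns_1+o(N\delta)$.

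Integrating Lemma 7 twice gives $\ln\mathbb Ee^{t(L_{n^*}-\mathbb EL_{n^*})}\sim\sigma_1^2t^2/2$ for $t=o(N)$. Apply the Gärtner–Ellis theorem to the single term $n^*$ of (3.1). This gives the lower bound in (4.6).

For the upper bound, let $i_1<\dots<i_p$ be the sites occupied by $n$. The numbers $i_j-j$ form a partition of the integer $k=\sum_j(i_j-j)$. We use three facts.

- At most $e^{\pi\sqrt{2k/3}}\le e^{3\sqrt k}$ configurations have a given $k$.
- $d(n)\le2\sqrt k$, since moving $l$ particles beyond site $p$ forces $k\ge l^2$.
- $\sum n_if(\gamma_i)\le Ns_1+C-ck/N$, since $f(\gamma_i)-f(\gamma_{i+1})\ge c/N$.

Take $t=N\delta/\sigma_1^2$. Use Lemma 7 with $\sqrt{d/N}\le\epsilon+d/(\epsilon N)$. This gives
$$\sum_n\mathbb Ee^{t(L_n-Ns_1)}\le e^{(\sigma_1^2/2+C\epsilon+o(1))t^2}\sum_{k\le N^2}\exp\Big\{\Big(3+\frac{C_\epsilon t^2}N\Big)\sqrt k-\frac{ctk}N\Big\}.$$
The logarithm of the last sum is $O_\epsilon(N/t+t^3/N+\ln N)$. This is $o(t^2)$, because $N^{1/3}\ll t\ll N$. Markov's inequality and $\epsilon\to0$ complete the proof of (4.6).

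The same proof, with $-\tilde f$, $h_0$ and the last $p$ sites, treats the event $\tilde S\le s_0-\delta$.

*Left tail.* Since $S\ge\tilde S$, the upper bound carries over to $S$. When $\mathcal N\le N-p$, the sums of $f$ and of $\tilde f$ over the last $p$ sites differ by at most $\mathcal N$. By (4.1), the event $\mathcal N>\epsilon N\delta$ has probability at most $2e^{-c\epsilon N^2\delta}$. This is negligible because $\delta\to0$. So the lower bound carries over too.

*Right tail, upper bound.* By (4.4), the event $S\ge s_1+\delta$ implies one of
$$\tilde S\ge s_1+\delta(1-1/\ln N),\qquad\mathcal N>\ln^2N,\qquad x_{\min}\le\frac{\ln^3N}{N\delta}.$$
Apply (4.6), (4.1) and (4.3), respectively. In the last two cases the factor $\binom Np\le2^N$ is harmless, since $\ln(N\delta)\asymp\ln N$.

*Right tail, lower bound.* The Gaussian term follows from $S\ge\tilde S$. For the other term, restrict (4.2) to $y\le1/(2N\delta)$.

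Apply Proposition 6 with $g=q$, after localisation. With $\mathbb P'$-probability tending to one, all $x_j\ge x_-/2$ and the $p-1$ largest values of $1/x_j$ sum to at least $N(s_1-\delta)$. On this event the product in (4.2) is at least $e^{-CN}$. Hence the term $n^*$ in (3.1) is at least $e^{-CN}(N\delta)^{-\alpha}$. ∎

## 5 Phase III ($s>s_1$): one isolated eigenvalue

### 5.1 Separation of the smallest eigenvalue

Fix $0<\epsilon<(s-s_1)/3$. Call an event *negligible* if its probability is at most $N^{-\alpha}e^{-RN}$, where the constant $R$ can be chosen as large as we wish. We study the event $S\in s+N^{-3/2}I$, discarding negligible events in three steps.

1. By (4.1) and (K1), we may assume $\mathcal N\le\ln^2N$ and
$$p\varepsilon_1+\sum_i(\tilde f(x_i)-\varepsilon_1)_+\le N(s_1+\epsilon).$$
Then $\tilde S\le s_1+\epsilon$, and (4.4) forces $x_{\min}\le N^{-1}\ln^3N$.

2. Apply (4.3) twice, using $\mathbb P'\le e^{CN}\mathbb P_{N-1}$. We may then assume that the second smallest eigenvalue exceeds $N^{-1/2}$. The eigenvalues other than the smallest now contribute at most $s_1+2\epsilon$ to $S$. So the smallest one, $y$, is among the $p$ selected, and $y\le C/N$.

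3. By (4.3), (K2) and (K1), we may assume that the other eigenvalues lie in a compact subset of $(0,\infty)$ and satisfy $\sum1/x_j=N+o(N)$.

On the remaining event, $e^{-\alpha y}\prod|1-y/x_j|^\beta=e^{-3\alpha y+o(1)}$.

Let $S'$ be the contribution to $S$ of the other $p-1$ selected eigenvalues. Then $y=1/(N(S-S'))$ and $|dy/dS|=Ny^2$. Across the window, $y^\alpha$ changes by a factor $1+O(N^{-1/2})$. There are $p$ choices for the index of $y$. Up to a negligible additive term, (4.2) gives
$$\bar P(s)=(1+o(1))\,\kappa K_NN^{-\alpha}\,\mathbb E'\Big[(s-S')^{-\alpha-2}e^{-\frac{3\beta}{2(s-S')}};\ S'\le s_1+2\epsilon\Big]. \tag{5.1}$$
The restrictions dropped in this expectation again cost only a negligible term. The right side does not depend on $I$, so the Appendix gives the same formula for $P(s)$.

### 5.2 Proof of Theorem 4(a) and (b)

To find the law of $S'$ under $\mathbb P'$, repeat Section 3 for bounded $t$. Now $p$ becomes $p-1$, and by Proposition 6 the functional $\mathcal F_N(g)$ becomes
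$$\mathcal F_{N-1}(g+q)-\mathcal F_{N-1}(q)=\mathcal F_N(g)-\langle g\rangle+\mathcal V(g,q)+O(1/N).$$
Also $\binom{N-1}{p-1}=\kappa\binom Np$. On compact subsets of $(s_0,s_1)$, the averaged density of $S'$ is therefore (1.4) multiplied by
$$\kappa^{-1}e^{\nu-\langle g\rangle+\mathcal V(g,q)}. \tag{5.2}$$
The same Laplace transform and Markov's inequality give $\mathbb P'(S'\ge u)\le e^{-N\Phi_0(u)+o(N)}$ for $\kappa<u<s_1$.

We have $\Phi_0(\kappa)=\Phi_0'(\kappa)=0$ and $\Phi_0'(s_1-)=+\infty$. So all minimisers of $G_s$ lie in $(\kappa,s_1)$. Two regions of the expectation in (5.1) can be discarded.

- The region $S'\le\kappa$ contributes at most $Ce^{-NG_s(\kappa)}$.
- The region $S'\ge s_1-\epsilon$ contributes at most $\exp\{-N[\frac\beta2\ln(s-s_1-2\epsilon)+\Phi_0(s_1-\epsilon)]+o(N)\}$.

For small $\epsilon$, both are exponentially smaller than $e^{-N\min G_s}$.

Divide the remaining region into windows of width $N^{-3/2}$ and use (5.2). Laplace's method gives (a). Under the hypothesis of (b) it gives the stated prefactor, because $t=-\beta/(2(s-\tilde s))$ at the minimiser. ∎

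### 5.3 A first order transition for small $\beta$

It remains to prove (c). The quantity $\Phi_0'^2/\Phi_0''$ is the heat capacity per level of the fermions. It is positive on $(\kappa,s_1)$, and
$$\frac{\Phi_0'^2}{\Phi_0''}=\frac{t^2\det\Sigma}{\Sigma_{11}}=\min_{c\in\mathbb R}\big\langle F(1-F)(c-tf)^2\big\rangle\le\max_w\frac{w^2}{\cosh^2w}<\frac12.$$
For the first inequality take $c=\nu$. For the second use $\cosh w>1+w^2/2\ge\sqrt2|w|$ when $w\ne0$. Thus $0<\beta_c<1$.

At a critical point of $G_s$ we have $\Phi_0'(u)=\beta/(2(s-u))$, and therefore
$$G_s''(u)=\Phi_0''(u)-\frac2\beta\,\Phi_0'(u)^2. \tag{5.3}$$
If $\beta>\beta_c$, every critical point is a nondegenerate local minimum. There is then only one, and it is analytic in $s$ by the implicit function theorem.

If $\beta<\beta_c$, the right side of (5.3) is negative on some interval $[u_1,u_2]\subset(\kappa,s_1)$. No $G_s$ has a minimiser in this interval.

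As $s\downarrow s_1$ we have $G_s(s_1)\to-\infty$, so the minimisers tend to $s_1$. As $s\to\infty$ they tend to $\kappa$. Consider the set of $s$ with a minimiser below $u_1$, and the set of $s$ with a minimiser above $u_2$. Both are nonempty and closed in $(s_1,\infty)$, and together they cover it. Hence they have a common point.

At that point two minimisers give different slopes $\partial_sG_s=\beta/(2(s-u))$. So $\min G_s$ has a corner there. ∎

## 6 Conclusion

### 6.1 Origin of the crossover function

Formula (1.5) can be rewritten as
$$\Psi_j(z)=\min_{y\le z}\Big[\frac{y^2}{2\sigma_j^2}-2\sqrt{A_j(z-y)}\Big].$$
The gas moves the extreme subset sum by $yN^{-2/3}$, at a Gaussian cost. The fermions use the remaining energy for excitations at the Fermi level, with the entropy of integer partitions. Only one variance and one density of levels enter, which accounts for the universality.

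The isolated eigenvalue plays no part in either crossover. It costs $N\ln N$, and it becomes competitive only at distance of order $\sqrt{\ln N/N}$ from $s_1$.

### 6.2 Open questions

We have not revisited Phase I at a fixed distance below $s_0$, for which we refer to [1]. In the range of Theorem 3 our results are logarithmic, and the prefactors remain to be found. Hard edges, non-convex potentials and the limits $\kappa\to0,1$ are not covered. When (F) fails, the density of levels can vanish or diverge at the Fermi level, and we expect other exponents.

## Appendix A. From window averages to the density

In the time delay model, $\sum x_i$ has a Gamma law with shape parameter $D=N(\alpha+1)+\beta N(N-1)/2$. It is independent of the ratios $x_j/\sum x_i$. Since $S$ is homogeneous of degree $-1$, the density $P$ is a positive mixture of the functions $k(s)=s^{-D-1}e^{-\lambda/s}$. Each of these satisfies
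$$\frac{k''}k=\Big(\frac{k'}k-\frac1s\Big)^2-\frac{D+2}{s^2}.$$
Consequently, for arguments bounded away from zero,
$$P(u+y)+P(u-y)-2P(u)\ge-CN^2y\int_{u-y}^{u+y}P.$$
Take $u=s$, and then $u=s+y$, and in each case average over $0\le y\le N^{-3/2}$. Indicating the interval $I$ by a subscript, we obtain
$$2\bar P_{[0,1]}(s)-(1+C/N)\,\bar P_{[0,2]}(s)\le P(s)\le(1+C/N)\,\bar P_{[-1,1]}(s).$$
In (1.3) and in (5.1) these three averages have the same asymptotic equivalent. Hence $P(s)$ has it as well. ∎
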